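\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\TCB}{T_{\mathrm{CB}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\OU}{\mathsf{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_*}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditioning variables count twice:\\ A lower bound for every tuning of the entropic estimator of conditional Brenier maps}
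\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional Brenier map turns reference noise into samples of $d_2$ variables given $d_1$ others. Baptista, Pooladian, Brennan, Marzouk and Niles-Weed estimate it by running Sinkhorn's algorithm with regularization $\eps$ on a cost rescaled by a parameter $t$. We ask how accurate this estimator can be. For a regular product reference and every non-product target with a bounded density and exponential tails, we prove that its squared error from $n$ samples is at least $n^{-4/(2d_1+d_2+2)}$, up to logarithms. With high probability this holds for all $(\eps,t)$ at once, so neither smoothness of the target nor data-driven tuning can give a faster rate. Gaussian pairs attain the rate, up to logarithms, when $d_1+d_2\ge3$. For non-product Gaussian targets with $d_1\ge2$ we determine the risk of every tuning, again up to logarithms. Under the assumptions of the lower bound, the scaling $t\asymp n^{-1/3}$ suggested by the parametric theory is inconsistent once $d_1\ge7$. The main step shows that the Sinkhorn matrix has no short approximate description, whereas an overly accurate estimator would supply one.
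\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent draws from a law $\mu$ on $\R^{d_1}\times\R^{d_2}$ and wish to simulate the second block given the first. In simulation-based inference the first block is an observation, the second is a parameter, and the conditional $\mu_{2|1}$ is the posterior.

\paragraph{Conditional Brenier maps.}
Fix a reference $\rho=\rho_1\otimes\rho_2$ with a density. Let $T^1$ be the Brenier map from $\rho_1$ to $\mu_1$, and let $T^2(x_1,\cdot)$ be the Brenier map from $\rho_2$ to $\mu_{2|1}(\cdot\,|\,T^1(x_1))$. The conditional Brenier map $\TCB=(T^1,T^2)$ solves the simulation problem. Following Carlier, Galichon and Santambrogio \cite{CGS}, it can be approximated by the optimal map $T_t$ for the cost
\[
c_t(x,y)=\tfrac12\|A_t(x-y)\|^2,\qquad A_t=\mathrm{diag}(I_{d_1},\sqrt t\,I_{d_2}),\qquad t\to0.
\]

\paragraph{The entropic estimator.}
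Baptista et al.\ \cite{BPBMN} propose to estimate $\TCB$ by the entropic map $\hT_{\eps,t}$ between two empirical measures for the cost $c_t$, with the loss $\Delta(f,g)=\|f-g\|_{L^2(\rho)}^2$. Their theory concerns Gaussian pairs. It shows that a parametric plug-in estimator has risk $O(n^{-2/3})$ when $t\asymp n^{-1/3}$, and that the population entropic map has error $O(t^2)$ when $\eps\asymp t^2$. These scalings serve as a heuristic for $\hT_{\eps,t}$. The finite-sample error of $\hT_{\eps,t}$ itself is left open there, as are non-Gaussian targets.

\subsection*{Main contributions}
Let $d_1,d_2\ge1$ and $d=d_1+d_2$. A \emph{tuning} is a pair $\eps>0$, $t\in(0,1]$. Put
\begin{equation}\label{eq:R}
\eta\defeq\frac\eps t,\quad m\defeq nt^{d_1/2},\quad
\cR\defeq\min\Big\{1,\ t^2+\eta^2+\min\big(\eta^{1-d/2}m^{-1},\,m^{-2/d}\big)\Big\}.
\end{equation}
Up to logarithmic factors, we prove the following.
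\begin{enumerate}
\item For a regular reference and every non-product target with a bounded density and exponential tails, with high probability $\Delta(\hT_{\eps,t},\TCB)$ is at least $\cR$ for all tunings at once (Theorem~\ref{thm:lower}). No regularity of $\TCB$ is assumed.
\item For Gaussian pairs the risk is at most $\cR+(nt)^{-1}$, and at most $\cR$ if $d_1\ge2$ (Theorem~\ref{thm:upper}).
\item The minimum of $\cR$ is of order $n^{-4/(2d_1+d_2+2)}$. For $d\ge3$ this is therefore the best rate that the estimator achieves on any such target (Corollary~\ref{cor:rate}).
\end{enumerate}
The relation $\eps\asymp t^2$ of \cite{BPBMN} is compatible with the optimal rate, but $t$ must depend on the dimensions. At the optimal tuning the Sinkhorn kernel has width $t$ in each conditioning variable and $\sqrt t$ in each simulated variable. This is why $d_1$ appears twice in the exponent.

\subsubsection*{Notation}
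We write $x=(x_1,x_2)$ for the blocks and $x^{(k)}$ for the coordinates of a point, $\rho f$ for $\int f\dd\rho$, and $\rho_n,\mu_n$ for the empirical measures. Measures are identified with their densities. Set
\[
\lambda\defeq\lceil C_0\log n\rceil,\qquad B\defeq[-\lambda,\lambda]^d,
\]
where $C_0\ge100$ is so large that $\rho(B^c)+\mu(B^c)\le n^{-20}$ for large $n$. All statements are for large $n$. Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on $(\rho,\mu)$, but never on the tuning. We write $a\lessapprox b$ if $a\le\lambda^Cb$ for an exponent $C$ that depends only on $d$. ``With high probability'' means on an event whose probability tends to one.

\section{Background}
\subsection{The estimator}
Let $X_1,\dots,X_n\sim\rho$ and $Y_1,\dots,Y_n\sim\mu$ be independent, and put $\ip xy=x_1\cdot y_1/\eps+x_2\cdot y_2/\eta$. For positive weights $b_j$ of sum one, define
\begin{equation}\label{eq:est}
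\phi(x)=\log\sum_jb_je^{\ip x{Y_j}},\qquad w_j(x)=b_je^{\ip x{Y_j}-\phi(x)},\qquad \hT(x)=\sum_jw_j(x)Y_j.
\end{equation}
The estimator $\hT_{\eps,t}$ is the map $\hT$ for the unique weights that make the matrix $P_{ij}\defeq w_j(X_i)$ doubly stochastic. These are the weights that Sinkhorn's algorithm computes. We call the $Y_j$ \emph{atoms}, write $P_i$ for the $i$th row of $P$, and say that this row lies in a set if $X_i$ does. For any weights, differentiation gives
\begin{equation}\label{eq:grad}
\hT=(\eps\nabla_1\phi,\ \eta\nabla_2\phi),\qquad
V(x)\defeq\sum_jw_j(x)\|Y_{j,2}-\hT^2(x)\|^2=\eta\dv_2\hT^2(x).
\end{equation}

\subsection{Two local sample sizes}
The kernel $e^{-c_t/\eps}$ has width $\sqrt\eps$ in the first block and $\sqrt\eta$ in the second. We write
\[
K\defeq\eps^{-d_1/2}\eta^{-d_2/2},\qquad N\defeq n/K=m\eta^{d/2}.
\]
Roughly, $N$ is the number of points under one kernel, and $m$ is the number whose first block is within $\sqrt t$ of a given value. The inner minimum in \eqref{eq:R} equals $\eta/N$ if $N\ge1$ and $m^{-2/d}$ if $N\le1$.

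\section{A lower bound for every tuning}\label{sec:lower}
The propositions of this section are proved in Appendix~\ref{app:lower}. We work under the following assumption.
\begin{description}
\item[(A)] The measures $\rho=\rho_1\otimes\rho_2$ and $\mu$ have bounded densities, and both integrate $e^{a\|x\|}$ for some $a>0$. The density of $\rho$ is positive and Lipschitz on an open convex set $\Omega=\Omega_1\times\Omega_2$, and zero elsewhere. Finally, $\mu\ne\mu_1\otimes\mu_2$.
\end{description}
Gaussian references, uniform references on boxes, and their products qualify. The last condition says only that conditioning has some effect.

\begin{theorem}\label{thm:lower}
Assume \textbf{(A)}. There are $C=C(d)$ and $c=c(\rho,\mu)>0$ such that, with high probability, every tuning satisfies
\[
\Delta(\hT_{\eps,t},\TCB)\ \ge\ (\log n)^{-C}\,\cR\ \ge\ (\log n)^{-C}\,n^{-4/(2d_1+d_2+2)},
\]
and every tuning with $nt^{d_1/2}\le(\log n)^{-C}$ satisfies $\Delta(\hT_{\eps,t},\TCB)\ge c$.
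\end{theorem}

The theorem covers tunings chosen from the data, even by an oracle that knows $\TCB$. It follows from four propositions, all under \textbf{(A)}, in which
\[
\delta\defeq\|\hT-\TCB\|_{L^2(\rho)}+n^{-1/2}.
\]

\subsection{The effect of the rescaling}
The Jacobian of $\hT$ has a symmetry that the Jacobian of $\TCB$ lacks. This gives the term $t^2$, and no choice of $\eps$ can cancel it.

\begin{prop}\label{prop:det}
For any atoms and weights in \eqref{eq:est}, $t\lesssim\delta$. Moreover, there is $c_0>0$ such that $\delta\le c_0$ implies $\int_BV\dd\rho\ge c_0\eta$.
\end{prop}

If all atoms lie in $B$, then $V\le d\lambda^2$. So with high probability
\begin{equation}\label{eq:etamax}
\delta\le c_0\quad\Longrightarrow\quad\eta\le\lambda^3.
\end{equation}

\subsection{The statistical error}
When $N$ is small, $\hT$ is nearly piecewise constant.

\begin{prop}\label{prop:sparse}
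There is $C_1=C_1(d)$ such that, with high probability, every tuning with $N\le\lambda^{-C_1}$ satisfies $\delta\gtrsim\min\{1,(\lambda^{C_1}m)^{-1/d}\}$.
\end{prop}

The opposite case is the heart of the proof.

\begin{prop}\label{prop:var}
There is $C_2=C_2(d)$ such that, with high probability, every tuning with $N\ge\lambda^{-C_1}$ and $\eta\le\lambda^{-C_2}$ satisfies $\delta^2\gtrapprox\eta/N$.
\end{prop}

We do not linearize Sinkhorn's equations. The argument counts descriptions. Scale the rows of the kernel matrix by factors chosen before the atoms are seen, and normalize its columns. The row sums then typically miss one by about $N^{-1/2}$ or more. This remains true if the factors are selected afterwards from a list with far fewer than $e^K$ entries. On the other hand, if $\hT^2$ is very close to a deterministic map, then $\phi$ can be rebuilt from a sparse family of slices $\{x_2=z\}$. That yields a list which is too short.

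\subsection{The entropic bias}
The map $\hT^2$ discards the conditional variance $V$, so its second moment is too small.

\begin{prop}\label{prop:bias}
With high probability, every tuning with $N\ge\lambda^{-C_1}$ and $\delta\le c_0/2$ satisfies $\eta\lessapprox\delta+1/N$. If also $\eta\ge\lambda^{-C_2}$, then $\delta\gtrapprox1$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\cR=s^2<1$. Then $t,\eta\le s$ and $m\le ns^{d_1/2}$. According to the active term of the inner minimum, either $s^{(d+d_1+2)/2}\ge1/n$ or $s^{(2d+d_1)/2}\ge1/n$. The second inequality implies the first, because $d\ge2$. Hence $\cR\ge n^{-4/(2d_1+d_2+2)}\ge n^{-4/5}$. In particular the term $n^{-1/2}$ in $\delta$ is harmless, and it suffices to prove $\delta^2\gtrapprox\cR$.

We may assume $\delta\le c_0/2$. Proposition~\ref{prop:det} gives $t\lesssim\delta$. If $N\le\lambda^{-C_1}$, then $\eta\le m^{-2/d}$ and Proposition~\ref{prop:sparse} controls the other terms. Let $N\ge\lambda^{-C_1}$. If $\eta\ge\lambda^{-C_2}$, then $\delta\gtrapprox1$. Otherwise $\eta/N\lessapprox\delta^2$ by Proposition~\ref{prop:var}. Proposition~\ref{prop:bias} then gives $\eta^2\lessapprox\eta\delta+\delta^2$, so $\eta\lessapprox\delta$.

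Finally, if $m\le\lambda^{-C_1-3d/2}$ and $\delta\le c_0$, then $N\le\lambda^{-C_1}$ by \eqref{eq:etamax}, and Proposition~\ref{prop:sparse} gives $\delta\gtrsim1$.
\end{proof}

\section{Sharpness: The Gaussian case}\label{sec:upper}
We now take the Gaussian assumption of \cite{BPBMN}.
\begin{description}
\item[(G)] $\rho=\cN(0,I_d)$ and $\mu=\cN(\bar y,\Sigma)$ with $\Sigma\succ0$.
\end{description}
It implies \textbf{(A)} when $\Sigma_{21}\ne0$. The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume \textbf{(G)}. Every deterministic tuning satisfies
\[
\E\Delta(\hT_{\eps,t},\TCB)\lessapprox\cR+(nt)^{-1}.
\]
If $d_1\ge2$, the term $(nt)^{-1}$ can be omitted.
\end{theorem}

Thus for $d_1\ge2$ and $\Sigma_{21}\ne0$, the risk of every tuning is $\cR$ up to logarithms.

\begin{cor}\label{cor:rate}
Assume \textbf{(G)} and $d\ge3$. For $t=n^{-2/(2d_1+d_2+2)}$ and $\eps=t^2$,
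\[
\E\Delta(\hT_{\eps,t},\TCB)\lessapprox n^{-4/(2d_1+d_2+2)}.
\]
No tuning improves on this rate by more than a power of $\log n$, for any pair satisfying \textbf{(A)}.
\end{cor}

\begin{proof}
Here $\eta=t$ and $\eta/N=t^2$. Also $(nt)^{-1}=t^{(2d_1+d_2)/2}\le t^2$, since $d\ge3$. Apply the two theorems.
\end{proof}

\begin{remark}
Consider the scaling $t\asymp n^{-1/3}$, for which $m\asymp n^{1-d_1/6}$. With $\eps\asymp t^2$ it is consistent under \textbf{(G)} if $d_1\le5$, which includes the Gaussian experiment of \cite{BPBMN}. Under \textbf{(A)}, and whatever $\eps$ is, it gives no polynomial rate if $d_1=6$ and is inconsistent if $d_1\ge7$. In the dimensions $(d_1,d_2)=(18,4)$ of their Lotka--Volterra example, the best exponent is $2/21$.
\end{remark}

\begin{remark}
For $d_1=d_2=1$ our bounds do not meet. Up to logarithms, the best Gaussian rate lies between $n^{-4/5}$ and $n^{-2/3}$ when $\Sigma_{21}\neq0$.
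\end{remark}

\section{Related work}
\paragraph{Estimation of entropic maps.}
Pooladian and Niles-Weed \cite{PNW} analyzed the entropic map for the unscaled cost and obtained rates up to $n^{-2/(d+4)}\log n$ for the Brenier map. Further upper bounds appear in \cite{RS} for fixed $\eps$, and in \cite{Stab} by way of stability estimates. Leung, Okada and Wong \cite{LOW} find minimax rates for the entropic cost and the coupling density, with a transition at $n\eps^{d/2}\asymp1$ for the quadratic cost. Their lower bounds concern all estimators at a least favorable pair of measures. Ours concerns one estimator at every pair satisfying \textbf{(A)}. In this respect it resembles the bound of Devroye and Penrod \cite{DP} for kernel density estimators.

\paragraph{Conditional transport.}
See \cite{BBH} for a survey. Chemseddine et al.\ \cite{CHSW} observed that exact conditional couplings of empirical measures can have a non-optimal limit, and relaxed the cost for this reason. Theorem~\ref{thm:lower} says how much relaxation $\hT_{\eps,t}$ needs. Park, Moon and Kim \cite{PMK} obtain minimax rates for conditional Brenier maps over H\"older classes by localizing in the first block. For Lipschitz dependence and $d_2=1$ their rate is $n^{-4/(2d_1+4)}$. By comparison, $\hT_{\eps,t}$ cannot beat $n^{-4/(2d_1+3)}$ even for a Gaussian target. We know of no earlier lower bound specific to $\hT_{\eps,t}$, and of no earlier finite-sample rate for it.

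\paragraph{Sources of the techniques.}
Lemma~\ref{lem:links} rests on Minty's change of variables \cite{Minty}, which was used for entropic transport in \cite{CPT}. Lemma~\ref{lem:net} adapts the moment matching used to cover Gaussian mixtures \cite{GV}. The upper bound combines the semigroup approach to random matching \cite{AST,Ledoux} with Wang's log-Harnack inequality \cite{Wang}. Controlling the error of a map by a relative entropy follows \cite{PNW}.

\section{Conclusion}
Under \textbf{(A)} and for $d\ge3$, the best rate of the entropic estimator is $n^{-4/(2d_1+d_2+2)}$ up to logarithms, and Gaussian pairs attain it. Faster rates require a different estimator. We have not optimized the logarithms, and the case $d_1=d_2=1$ remains open. Our proof of the term $t^2$ uses the first block of the loss, while the other terms use only the second. It would be interesting to know whether the second block alone always incurs $t^2$, and what happens when the reference sample reuses the observed first blocks.

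\appendix
\section{Geometry of entropic potentials}\label{app:geom}
In this appendix the dimension is arbitrary, and $\ip xy=\sum_kx^{(k)}y^{(k)}/\eps_k$ for positive numbers $\eps_k$. The associated norm is $\|\cdot\|_*$. Here and in Appendix~\ref{app:lower}, distances and diameters refer to the norm $|x|_*=\max_k|x^{(k)}|/\sqrt{\eps_k}$ unless we say otherwise.

For $r>0$, cut the $k$th side of $B$ into $\lceil2\lambda/(r\sqrt{\eps_k})\rceil$ equal intervals. Call the resulting closed boxes \emph{$r$-cells}, and let $K_r$ be their number. Each has diameter at most $r$ and volume $(2\lambda)^d/K_r$. A set of diameter $ur$, with $u\ge1$, meets $O(u^d)$ of them. Also $2^{-d}K_r\le K_{2r}\le K_r$.

Let $\mathcal M$ be the set of probability measures $\nu=\sum_jb_j\delta_{y_j}$ on $B$ with at most $n$ atoms. For $\nu\in\mathcal M$ define $\phi$ and $w_j$ as in \eqref{eq:est}, and put
\[
\phi^*(y)=\max_{x\in B}\{\ip xy-\phi(x)\},\qquad
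\Gamma=\{(x,y)\in B\times B:\phi(x)+\phi^*(y)-\ip xy\le\lambda\}.
\]
We say that $x$ is \emph{linked} to $y$ if $(x,y)\in\Gamma$, and that an $r$-cell $U$ is linked to an $r$-cell $U'$ if $U\times U'$ meets $\Gamma$. The \emph{degree} of $U$ is the number of such $U'$. The \emph{reverse degree} of $U'$ is the number of such $U$.

\begin{lemma}[Links]\label{lem:links}
Let $\nu\in\mathcal M$ and $r\ge\lambda$.
\begin{enumerate}
\item[(i)] If $x\in B$ is not linked to $y_j$, then $w_j(x)\le e^{-\lambda}$.
\item[(ii)] There are $O(K_r)$ linked pairs of $r$-cells. So the cells of degree or reverse degree above $D$ are a fraction $O(1/D)$ of all cells.
\item[(iii)] If $S\subset B$ is compact and connected, so are $\Gamma(S)$ and $\Gamma^{-1}(S)$. In particular, if $U$ has degree $D$, the union of the cells to which it is linked is connected and has diameter at most $Dr$.
\end{enumerate}
\end{lemma}

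\begin{proof}
Since $w_j\le1$ on $B$, we have $b_j\le e^{-\phi^*(y_j)}$. This gives (i).

Let $(x,y),(x',y')\in\Gamma$. Fenchel's inequality at $(x,y')$ and $(x',y)$ gives $\ip{x-x'}{y-y'}\ge-2\lambda$. Hence
\[
\|x-x'\|_*^2+\|y-y'\|_*^2\le\|(x+y)-(x'+y')\|_*^2+4\lambda.
\]
Cover $B+B$ by $2^dK_r$ sets of diameter at most $r$. The points of $\Gamma$ whose sum lies in one such set account for $O(1)$ linked pairs. This gives (ii).

The set $\Gamma$ is compact, and its sections in either variable are convex. They are nonempty, because $x$ is linked to $\sum_jw_j(x)y_j$ and a maximizer in $\phi^*(y)$ is linked to $y$. The compact set $\Gamma\cap(S\times B)$ thus projects onto $S$ with connected fibers, so it is connected. Its other projection is $\Gamma(S)$. The case of $\Gamma^{-1}(S)$ is symmetric.
\end{proof}

Let $\mathsf m_\nu(x)$ be the vector of first and second moments of $\sum_jw_j(x)\delta_{y_j}$.

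\begin{lemma}[Covering]\label{lem:net}
Suppose that all $\eps_k\ge n^{-3}$. There is a set $\mathcal F\subset\mathcal M$ with $\log|\mathcal F|\lessapprox K_\lambda$ such that, for each $\nu\in\mathcal M$, the pair $(\phi,\mathsf m_\nu)$ is within $n^{-10}$ of the pair of some member of $\mathcal F$, uniformly on $B$.

Consequently, let $F_\nu(x)=\Psi(x,\mathsf m_\nu(x))1_B(x)$, where $\Psi$ is deterministic, takes values in $[0,1]$, and is $n^5$-Lipschitz in its second argument. With probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:transfer}
\sup_{\nu\in\mathcal M}\big\{|\rho_nF_\nu-\rho F_\nu|-\tfrac12\rho F_\nu\big\}\lessapprox K_\lambda/n.
\end{equation}
\end{lemma}

\begin{proof}
Use $\lambda$-cells, and assign each point on a common face to one of its cells. Let $x_U$ and $y_{U'}$ be the lowest corners of $U$ and $U'$. For $x\in U$ and $y\in U'$,
\begin{equation}\label{eq:split}
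\ip xy=\ip{x_U}y+\ip{x-x_U}{y_{U'}}+\theta(x)\cdot u(y),
\end{equation}
where $u$ maps $U'$ affinely onto $[0,1]^d$ and $\|\theta(x)\|_1\le d\lambda^2$.

List the pairs $(U,U')$ such that $w_j(x)>e^{-\lambda}$ for some $x\in U$ and $y_j\in U'$. There are $O(K_\lambda)$ of them by Lemma~\ref{lem:links}. For each listed pair, consider the measure $1_{U'}(y)e^{\ip{x_U}y}\nu(\mathrm dy)$. Record the logarithm of its mass, and the moments of $u$ of order at most $\lambda^3+2$ under its normalization, all to precision $e^{-\lambda^3}$. Since $|\ip xy|\le n^4$ on $B\times B$ and the pair is listed, the logarithm is at most $n^5$ in absolute value. The logarithm of the number of possible records is therefore $\lessapprox K_\lambda$.

The Taylor polynomial of $u\mapsto e^{\theta\cdot u}$ of degree $\lambda^3$ has error at most $e^{-\lambda^3}$ on $[0,1]^d$. Its coefficients have absolute sum at most $e^{d\lambda^2}$, and $e^{\theta\cdot u}\ge e^{-d\lambda^2}$. So if $\nu$ and $\nu'$ have the same record, \eqref{eq:split} gives
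\[
\Big|\int_{U'}q(y)e^{\ip xy}\dd(\nu-\nu')(y)\Big|\le e^{-\lambda^3/2}\int_{U'}e^{\ip xy}\dd\nu(y)
\]
for each listed pair, each $x\in U$, and each monomial $q$ of degree at most two. For both measures, the unlisted cells carry weights $w_j(x)$ of sum at most $ne^{-\lambda}$. Choosing one measure for each record proves the first claim. The bound \eqref{eq:transfer} follows from Bernstein's inequality and a union bound over $\mathcal F$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}
We apply Appendix~\ref{app:geom} to $\nu=\sum_jb_j\delta_{Y_j}$. Note that $K_r\ge K(2\lambda/r)^d$. The following events do not involve the tuning and hold with high probability.
\begin{enumerate}
\item[(E1)] All $X_i$, $Y_j$ and $\TCB(X_i)$ lie in $B$, and $\big|\mu_n\|y_2\|^2-\rho_n\|T^2\|^2\big|\le\lambda n^{-1/2}$.
\item[(E2)] Every axis-parallel box $E$ satisfies $\rho_n(E)\lesssim\rho(E)+\lambda/n$ and $\rho(E)\lesssim\rho_n(E)+\lambda/n$. The same holds for $\mu$.
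\item[(E3)] For all $a,b\in(0,2\lambda]$, at most $\lambda^3n^2a^{d_1}b^{d_2}$ pairs $j\ne k$ have $Y_j-Y_k\in[-a,a]^{d_1}\times[-b,b]^{d_2}$.
\end{enumerate}
For (E1) use the tails and Chebyshev's inequality. The event (E2) is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}, and fails with probability at most $e^{-\lambda}$. For (E3), apply Markov's inequality to the $O(\lambda^2)$ dyadic pairs $(a,b)$ in $[n^{-3},4\lambda]^2$. Smaller values are covered because, with high probability, no two atoms have a coordinate that differs by less than $n^{-3}$.

\subsection{Deterministic constraints and small $N$}
\begin{proof}[Proof of Proposition~\ref{prop:det}]
Write $T=\TCB$. Since $\mu$ is not a product, $T^2$ is not almost everywhere a function of $x_2$ alone. As $\Omega_1$ is connected, there are a coordinate $k$ of the first block, a coordinate $l$ of the second, and $\chi\in C_c^\infty(\Omega)$ with $\int T^{(l)}\partial_k\chi\dd x=1$. On the other hand $\int T^{(k)}\partial_l\chi\dd x=0$. By \eqref{eq:grad},
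\[
\int\hT^{(k)}\partial_l\chi\dd x=t\int\hT^{(l)}\partial_k\chi\dd x.
\]
The density $\rho$ is bounded below on the support of $\chi$. So the left side is $O(\delta)$ and the right side is $t+O(\delta)$.

Next, $T^2(x_1,\cdot)$ is the gradient of a convex function on $\Omega_2$. For almost every $x_1$ this function is not affine, because $\mu_{2|1}$ has a density. Thus $\dv_2T^2$ is a nonzero nonnegative measure on $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le\rho$ and $c\defeq-\int T^2\cdot\nabla_2\chi\dd x>0$. Then \eqref{eq:grad} gives $\int_BV\dd\rho\ge\int V\chi\dd x=\eta(c-O(\delta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Since $K_\lambda\ge K\ge n\lambda^{C_1}$, we can choose $r,r'\ge\lambda$ with $K_r\asymp n\lambda^{C_1}$ and $K_{r'}\asymp n/\lambda^2$. Let $D=\lambda^{d+1}$. At either scale, the cells of degree above $D$ have total $\rho$-mass $O(1/\lambda)$.

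Call an atom \emph{crowded} if another atom is within distance $Dr$. By (E3), the number of crowded atoms is $\lessapprox n^2/K_r$. By (E2), each has $\lessapprox1$ atoms within distance $Dr'$. These two bounds hide no dependence on $C_1$. For $C_1$ large, the set $\mathcal A$ of atoms within $Dr'$ of a crowded atom therefore has size $o(n)$.

Consider the $r'$-cells of degree at most $D$ that contain a point linked to a crowded atom. By Lemma~\ref{lem:links}, a row in such a cell puts mass at least $1/2$ on $\mathcal A$. The columns of $P$ sum to one, so there are $o(n)$ such rows. By (E2), these cells have total $\rho$-mass $o(1)+O(\lambda K_{r'}/n)=o(1)$.

Hence all $x$ outside a set of $\rho$-mass $o(1)$ lie in an $r$-cell $U$ of degree at most $D$ and are linked to no crowded atom. Such an $x$ is linked to some atom, and this must be the only atom in $\Gamma(U)$. Then $\hT(x)$ is within Euclidean distance $n^{-10}$ of it. For a given $x_1$, this leaves $O(k^{d_2})$ possible atoms, where
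\[
k=\lceil2\lambda/(r\sqrt\eta)\rceil\le1+\eta^{-1/2}(K_r/K)^{1/d}\lesssim1+(\lambda^{C_1}m)^{1/d}.
\]
Since $\mu$ has a bounded density, the law of $T^2(x_1,\cdot)$ under $\rho_2$ has a density bounded by a constant, for all $x_1$ in a set of $\rho_1$-mass at least $3/4$. With Markov's inequality we obtain
\[
\tfrac34\le\rho\big(\|\hT^2-T^2\|\le2\delta\big)\le\tfrac14+o(1)+O\big((k\delta)^{d_2}\big).
\]
Thus $\delta\gtrsim1/k$.
\end{proof}

\subsection{Preparation for the case $N\ge\lambda^{-C_1}$}
In Propositions~\ref{prop:var} and~\ref{prop:bias} we have $N\ge\lambda^{-C_1}$ and, by \eqref{eq:etamax}, $\eps\le\eta\le\lambda^3$. It follows that $\eps\gtrapprox n^{-2}$ and $K\le K_\lambda\lessapprox K\lessapprox n$.

We first reduce to finitely many tunings. Round $1/\eps$ and $1/\eta$ up to multiples of $n^{-10}$, and keep the weights $b_j$. On $B$, each $w_j$ changes by a factor $1+O(n^{-9})$. So $\delta$, $\eta$ and $N$ change by factors $1+o(1)$. The new matrix $P$ has row sums one and column sums $1+O(n^{-9})$, and this is all that we use about the weights. There are at most $n^{26}$ rounded tunings. We may therefore fix one of them, provided that each event that depends on it fails with probability $O(e^{-\lambda})$.

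By (E2), there is a power $L_0$ of $\lambda$ such that, for all $r\ge\lambda$,
\begin{equation}\label{eq:count}
\text{each $r$-cell contains at most $L_0n/K_r$ rows and at most $L_0n/K_r$ atoms.}
\end{equation}
Let $G_\beta$ be the set of $x\in B$ such that $\rho\ge\beta$ on $x+[-\beta,\beta]^d$. A point of $(B\cap\Omega)\setminus G_\beta$ either has density $O(\beta)$, or is within Euclidean distance $O(\beta)$ of the boundary of the convex set $B\cap\Omega$. Hence
\begin{equation}\label{eq:G}
\rho(B\setminus G_\beta)\lesssim\lambda^d\beta.
\end{equation}

\begin{lemma}[Deterministic surrogates]\label{lem:sur}
Let $M\le n$ be a positive integer. There are functions $\bar T$ and $\bar V$ on $B$, independent of the samples and the weights, with the following property. Outside $O(K_\lambda/M)$ \emph{exceptional} $\lambda$-cells, which may depend on the samples and the weights, every $x\in G_{1/M}$ satisfies
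\[
\|\hT^2(x)-\bar T(x)\|+|V(x)-\bar V(x)|\lessapprox M^{d+2}\delta.
\]
\end{lemma}

\begin{proof}
Cut every side of every $\lambda$-cell into $\lambda^3M$ equal parts. On each resulting box $Q$, let $\bar T$ be the projection of $T^21_\Omega$ in $L^2(Q,\mathrm dx)$ onto polynomials of degree at most $\lambda$, and let $\bar V=\eta\dv_2\bar T$. We do this only for boxes that meet $G_{1/M}$, on which $\rho\ge1/M$, and set both functions to zero elsewhere. Call a cell $U$ exceptional if its degree exceeds $M$ or if $\int_U\|\hT^2-T^2\|^2\dd\rho>M\delta^2/K_\lambda$. There are $O(K_\lambda/M)$ such cells.

Let $Q$ meet $G_{1/M}$ and lie in a non-exceptional cell $U$. Deleting the atoms outside $\Gamma(U)$ changes $\hT$ and $V$ on $U$ by at most $n^{-20}$. Fix $x_0\in Q$ and $y_0\in\Gamma(U)$. After the deletion, the potential at $x_0+z$ is an affine function of $z$ plus
\[
\log\sum_jw_j(x_0)e^{\ip z{Y_j-y_0}},\qquad\text{where }|Y_j-y_0|_*\le\lambda M.
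\]
This function is holomorphic and bounded by $2$ on the complex polydisc $|z|_*\le1/(2d\lambda M)$, while $Q$ has diameter at most $1/(\lambda^2M)$. Cauchy's estimates for its Taylor series and \eqref{eq:grad} give a polynomial map $p$ of degree at most $\lambda$ with
\[
\hT^2=p+O(n^{-20}),\qquad V=\eta\dv_2p+O(n^{-20})\qquad\text{on }Q.
\]
The projection is a contraction and fixes $p$. So the mean of $\|p-\bar T\|^2$ over $Q$ is at most that of $\|p-T^2\|^2$, which is $\lesssim M^2(\lambda^3M)^d\delta^2$.

For a polynomial of degree at most $\lambda$ on a box, the supremum is at most $(\lambda+1)^d$ times the root mean square, by expansion in Legendre polynomials. By the Markov brothers' inequality, a partial derivative is at most $2\lambda^2$ times the supremum divided by the Euclidean side length. The sides of $Q$ in the second block have length $\gtrapprox\eta/M$. Apply both facts to $p-\bar T$.
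\end{proof}

A \emph{code} is a set $I\subset\{1,\dots,n\}$ together with measurable functions $p_i\ge0$ on $\R^d$, for $i\in I$, such that $\sum_ip_i\le1$.

\begin{lemma}[No short description]\label{lem:code}
Let $\mathcal C$ be a finite set of codes that is independent of the atoms. With probability at least $1-e^{-\lambda}$, the following holds for every code in $\mathcal C$, every $\zeta>0$, and every matrix $P$ with row sums one. If $\sum_j|p_i(Y_j)-P_{ij}|\le\zeta$ for all $i\in I$, then
\[
\sum_{i\in I}\|P_i\|_2\le4n\zeta+7\sqrt{n(\log|\mathcal C|+\lambda)}.
\]
\end{lemma}

\begin{proof}
Fix a code. Let $v_i=(p_i(Y_j))_{j\le n}$, let $S_i$ be the sum of its entries, and let primes denote an independent copy. The entries of $v_i-v_i'$ are independent and symmetric. By the inequalities of Jensen and Khintchine,
\[
\E\|v_i-\E v_i\|_2\le\E\|v_i-v_i'\|_2\le\sqrt2\,\E|S_i-S_i'|\le3\,\E|S_i-1|.
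\]
Also $\sum_i\|\E v_i\|_2=\sqrt n\sum_i\E p_i(Y_1)\le\sqrt n$. So $W=\sum_{i\in I}(\|v_i\|_2-3|S_i-1|)$ has mean at most $\sqrt n$. Changing one atom changes $W$ by at most $8$. McDiarmid's inequality and a union bound give $W\le7\sqrt{n(\log|\mathcal C|+\lambda)}$ for all codes, with the stated probability. Finally, $|S_i-1|\le\zeta$ and $\|P_i\|_2\le\|v_i\|_2+\zeta$.
\end{proof}

\subsection{The statistical error and the entropic bias}
\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $L_1$ be the power of $\lambda$ that appears in \eqref{eq:size} below. It does not depend on the parameters
\[
D=\lambda L_0,\qquad\ell=\lambda L_1D^2,\qquad\ell'=6^dD^2\ell,\qquad M=D(\ell')^d.
\]
Choose $C_2$ so that $3\ell'\sqrt\eta\le1/M$. We call the $\ell$-cells \emph{blocks}. By \eqref{eq:count}, a fraction $O(1/D)$ of the cells at any scale $r\ge\lambda$ contains $o(n)$ rows and atoms.

\emph{Step 1: Most rows are concentrated.} All but $o(n)$ rows lie in a $\lambda$-cell of degree at most $D$. Such a row has at least half of its mass on at most $DL_0N$ atoms. By Cauchy--Schwarz,
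\begin{equation}\label{eq:rows}
\|P_i\|_2\ge\frac1{D\sqrt N}.
\end{equation}

\emph{Step 2: Most rows interact only with nearby rows.} For a block $U$, let $\Lambda(U)$ be the union of the blocks to which $U$ is linked. Call $U$ \emph{local} if the set $\Gamma^{-1}(\Lambda(U))$, which contains $U$, has diameter at most $\ell'$. We claim that all but $o(n)$ rows lie in local blocks.

Call an atom bad if it is within $D\ell$ of a $D\ell$-cell of reverse degree above $D$. There are $o(n)$ bad atoms. By the column sums, only $o(n)$ rows are linked to none but bad atoms. So all but $o(n)$ rows lie in a block $U$ of degree at most $D$ and are linked to an atom that is not bad. Then $\Lambda(U)$ is connected and lies within $D\ell$ of that atom. It meets at most $6^d$ of the $D\ell$-cells, each of reverse degree at most $D$. The connected set $\Gamma^{-1}(\Lambda(U))$ is thus covered by $6^dD$ cells of diameter at most $D\ell$. This proves the claim.

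\emph{Step 3: Selecting rows.} Call a block \emph{clean} if it lies in $G_{1/M}$ and meets no exceptional cell of Lemma~\ref{lem:sur}. Call it \emph{selected} if it is local and every block within distance $\ell'$ of it is clean. Let $I$ be the set of rows in selected blocks, and let $\mathcal Y$ be the union of the sets $\Lambda(U)$ over selected $U$. By construction,
\begin{equation}\label{eq:closed}
\text{every row linked to an atom of $\mathcal Y$ lies in a clean block.}
\end{equation}
A row in a local block that is not selected is within $3\ell'$ of an exceptional cell or of $B\setminus G_{1/M}$. The first case involves a fraction $O((\ell')^d/M)=O(1/D)$ of the $\lambda$-cells. In the second case $X_i\notin G_{2/M}$, by the choice of $C_2$. By \eqref{eq:G} and Hoeffding's inequality this happens for $o(n)$ rows. Hence at least $n/2$ rows of $I$ satisfy \eqref{eq:rows}.

\emph{Step 4: A short description.} Let $x$ lie in a clean block $U_1\times U_2$, and let $z$ be the center of $U_2$. By \eqref{eq:grad},
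\begin{equation}\label{eq:slice}
\phi(x)=\phi(x_1,z)+\frac1\eta\int_0^1\hT^2\big(x_1,z+s(x_2-z)\big)\cdot(x_2-z)\dd s.
\end{equation}
The slice $\phi(\cdot,z)$ is a constant of size at most $n^4$ plus a potential of the type in Appendix~\ref{app:geom}, in dimension $d_1$. By Lemma~\ref{lem:net}, it is within $2n^{-10}$ of a member of a deterministic set whose log-cardinality is $\lessapprox\eps^{-d_1/2}$. Replace the slice in \eqref{eq:slice} by this member, and replace $\hT^2$ by $\bar T$. Call the result $\Phi(x)$, using a fixed rule on common faces. Since $\|x_2-z\|\lesssim\ell\sqrt\eta$, Lemma~\ref{lem:sur} gives
\[
|\Phi-\phi|\le\zeta\defeq\lambda^C\delta/\sqrt\eta\quad\text{on clean blocks},\qquad C=C(d).
\]
Put $a_i=e^{-\Phi(X_i)}$ for rows in clean blocks and $a_i=0$ for the others. Define a code by
\[
p_i(y)=1_{\mathcal Y}(y)\,\frac{a_ie^{\ip{X_i}y}}{\sum_ka_ke^{\ip{X_k}y}},\qquad i\in I.
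\]
Given $X_1,\dots,X_n$, this code is determined by one approximate slice for each center $z$ and by three sets of blocks: the clean ones, the selected ones, and those forming $\mathcal Y$. There are at most $(3\lambda/(\ell\sqrt\eta))^{d_2}$ centers, and the three sets take $3K_\ell\le3K(3\lambda/\ell)^d$ bits. So the set $\mathcal C$ of all codes of this form depends only on the $X_i$, and
\begin{equation}\label{eq:size}
\log|\mathcal C|+\lambda\le L_1K/\ell
\end{equation}
for a power $L_1$ of $\lambda$ that does not depend on $\ell$ or $M$. Here we used $K\ge1/\eta\ge\ell$.

\emph{Step 5: Conclusion.} If $\zeta\ge1$, then $\delta^2\gtrapprox\eta\gtrapprox\eta/N$ and we are done. Let $\zeta<1$, and put $\theta_k=a_ke^{\phi(X_k)}$. This is $1+O(\zeta)$ for rows in clean blocks and zero for the others. Let $i\in I$. If $Y_j\in\mathcal Y$, then \eqref{eq:closed}, Lemma~\ref{lem:links}(i) and the column sums give
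\[
p_i(Y_j)=\frac{\theta_iP_{ij}}{\sum_k\theta_kP_{kj}}=(1+O(\zeta))P_{ij},
\]
where we used $\zeta\ge n^{-1/2}$. If $Y_j\notin\mathcal Y$, then $p_i(Y_j)=0$ and $P_{ij}\le e^{-\lambda}$. So $\sum_j|p_i(Y_j)-P_{ij}|\lesssim\zeta$. We apply Lemma~\ref{lem:code} conditionally on the $X_i$, together with \eqref{eq:rows} and \eqref{eq:size}:
\[
\frac n{2D\sqrt N}\le O(n\zeta)+7\sqrt{\frac{nL_1K}\ell}=O(n\zeta)+\frac{7n}{D\sqrt{\lambda N}}.
\]
Thus $\zeta\gtrsim1/(D\sqrt N)$, that is, $\delta^2\gtrapprox\eta/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
All integrals are over $B$. Let $f=\min\{\|\hT^2-T^2\|,2d\lambda\}$, so that $\rho f\le\delta$. By the column sums,
\[
\rho_n\big(\|\hT^2\|^2+V\big)=\frac1n\sum_{i,j}P_{ij}\|Y_{j,2}\|^2=\mu_n\|y_2\|^2+O(n^{-8}).
\]
With (E1) and Proposition~\ref{prop:det}, this yields
\begin{equation}\label{eq:totalvar}
\rho_nV\lessapprox\rho_nf+n^{-1/2},\qquad\eta\lesssim\rho V.
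\end{equation}
Apply \eqref{eq:transfer} to $f/(2d\lambda)$ and to $V/(d\lambda^2)$. It gives $\rho V\lessapprox\rho_nV+1/N$ and $\rho_nf\lessapprox\delta+1/N$. The first claim follows.

For the second, let $M$ be a fixed power of $\lambda$. Take $\bar T$ and $\bar V$ from Lemma~\ref{lem:sur}, clip $\bar V$ to $[0,d\lambda^2]$, and put $\bar f=\min\{\|\bar T-T^2\|,2d\lambda\}$. Hoeffding's inequality applies to the deterministic functions $\bar f$, $\bar V$ and $1_{G_{1/M}}$. By \eqref{eq:count} and \eqref{eq:G}, the exceptional cells and $B\setminus G_{1/M}$ have mass $\lessapprox1/M$ under both $\rho$ and $\rho_n$. Therefore
\[
|\rho_nf-\rho f|+|\rho_nV-\rho V|\lessapprox1/M+M^{d+2}\delta.
\]
Now \eqref{eq:totalvar} gives $\eta\le L(1/M+M^{d+2}\delta)$, for a power $L$ of $\lambda$ that does not depend on $M$. If $\eta\gtrsim\lambda^{-C_2}$, a choice $M\ge L\lambda^{C_2+1}$ shows that $\delta\gtrapprox1$.
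\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}
Since $\|\hT\|\le\max_j\|Y_j\|$, the risk is always $O(\log n)$. So we may assume $\eta\le1$ and $m\ge1$. If $d_1\ge2$, then $(nt)^{-1}\le1/m\le\cR$, which gives the last sentence of Theorem~\ref{thm:upper}.

\subsection{Reduction to two standard Gaussian samples}
Let $S=(A_t^2\Sigma A_t^2)^{1/2}$ and $\mathsf T=A_t^{-2}S$. Then $\mathsf T\mathsf T^\top=\Sigma$, and \cite[Proposition 4.1]{BPBMN} gives $T_t(x)=\bar y+\mathsf Tx$ and $\TCB(x)=\bar y+\mathsf Lx$. Here $\mathsf L$ is the block lower triangular matrix with positive definite diagonal blocks and $\mathsf L\mathsf L^\top=\Sigma$. Symmetry of $S$ gives $\mathsf T_{12}=t\mathsf T_{21}^\top=O(t)$, and $\mathsf T_{11},\mathsf T_{22}\succ0$. Solving $\mathsf T\mathsf T^\top=\Sigma$ for $\mathsf T_{11}$, $\mathsf T_{21}$ and $\mathsf T_{22}$ in turn gives $\mathsf T=\mathsf L+O(t)$, as in \cite[Proposition 4.5]{BPBMN}.

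Write $Y_j=\bar y+\mathsf TZ_j$. The $Z_j$ have law $\rho$, and we call their empirical measure $\nu_n$. Put $\hZ(x)=\sum_jw_j(x)Z_j$ and $g(x)=\hZ(x)-x$. Then
\begin{equation}\label{eq:reduce}
\Delta(\hT,\TCB)\lesssim t^2+\|g\|_{L^2(\rho)}^2.
\end{equation}
The expressions $x^\top A_t^2Y_j$ and $x^\top SZ_j$ differ by a function of $x$ alone. So $\hZ$ is the entropic map from $\rho_n$ to $\nu_n$ for the inner product $x^\top Sz/\eps$, which from now on we denote by $\ip xz$. Operator monotonicity of the square root gives $cA_t^2\preceq S\preceq CA_t^2$. In an eigenbasis of $S$ we are therefore in the setting of Appendix~\ref{app:geom}, with $\eps_k\asymp\eps$ for $d_1$ coordinates and $\eps_k\asymp\eta$ for the others. We take $B$ in this basis.

Define $\alpha_k\asymp\eps_k$ by $2\sinh\alpha_k=\eps_k$, and let $\alpha=\mathrm{diag}(\alpha_k)$. Let $\OU_s(x,\cdot)=\cN(e^{-s\alpha}x,I-e^{-2s\alpha})$ be the Ornstein--Uhlenbeck semigroup, and let $k_s(x,z)$ be its symmetric density with respect to $\rho$. By Mehler's formula, $k_1(x,z)$ is $e^{\ip xz}$ times a function of $x$ and a function of $z$. The same formula gives
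\begin{equation}\label{eq:trace}
\int_Bk_{2s}(x,x)\dd\rho(x)\le(2\lambda)^d\prod_k(1-e^{-4s\alpha_k})^{-1/2}\lessapprox\prod_k\big(1+(s\eps_k)^{-1/2}\big).
\end{equation}
Let $W_*$ be the $2$-Wasserstein distance for $\|\cdot\|_*$. In the next three lemmas we assume $N\ge1$, so that $\eps\ge n^{-2}$.

\subsection{The error on the sample}
\begin{lemma}\label{lem:W}
$\E W_*^2(\OU_{1/4}\rho_n,\rho)\lessapprox1/N+1/(n\eps)$.
\end{lemma}

\begin{proof}
We use the inequality $W_2^2(u\rho,\rho)\le4\|u-1\|^2_{\dot H^{-1}(\rho)}$, valid for any probability density $u$ with respect to $\rho$ \cite{Peyre,Ledoux}. In the coordinates $x^{(k)}/\sqrt{\alpha_k}$ it gives
\[
W_*^2(\OU_{1/4}\rho_n,\rho)\lesssim\int_{1/4}^\infty\chi^2(\OU_s\rho_n\|\rho)\dd s\lesssim\int_{1/4}^{1/\eps}\chi^2(\OU_s\rho_n\|\rho)\dd s.
\]
The second step holds because the integrand decays at the exponential rate $2\min_k\alpha_k\asymp\eps$ or faster. The event that some $X_i\notin B$ contributes $O(1/n)$ to the expectation of the left side, by Cauchy--Schwarz. Conditionally on its complement, the $X_i$ are independent with law $\rho_B=\rho(\cdot\,|B)$. By \eqref{eq:trace}, for $s\le1/\eps$ the integrand then has mean at most
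\[
\frac1n\int k_{2s}(x,x)\dd\rho_B(x)+\chi^2(\rho_B\|\rho)\lessapprox\frac1n\Big((s\eps)^{-d_1/2}+Ks^{-d/2}\Big).
\]
Integrate in $s$, using $d\ge2$ and $\eps^{-d_1/2}\le K$.
\end{proof}

\begin{lemma}\label{lem:in}
$\E\rho_n\|g\|_*^2\lessapprox\eta+1/N+1/(n\eps)$.
\end{lemma}

\begin{proof}
Let $q_{ij}=k_1(X_i,Z_j)/n$. There are numbers $h_j$ such that
\[
P_{ij}=q_{ij}e^{h_j-H_1(X_i)},\qquad\text{where }H_s(x)=\log\frac1n\sum_jk_s(x,Z_j)e^{h_j}.
\]
Since $P$ is doubly stochastic,
\[
J\defeq\frac1n\sum_{i,j}P_{ij}\log\frac{P_{ij}}{q_{ij}}=\frac1n\sum_jh_j-\rho_nH_1.
\]

We first bound $J$. Note that $e^{H_{s+1/4}}=\OU_{1/4}e^{H_s}$. Jensen's inequality gives $\rho_nH_1\ge(\OU_{1/4}\rho_n)H_{3/4}$. The relative entropy between $\OU_{1/4}(x',\cdot)$ and $\OU_{1/4}(x,\cdot)$ is $O(\|x-x'\|_*^2)$. So the Gibbs variational inequality gives the log-Harnack inequality
\[
H_{3/4}(x)\ge(\OU_{1/4}H_{1/2})(x')-C\|x-x'\|_*^2.
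\]
Integrating it against an optimal coupling, we get
\[
\rho_nH_1\ge\int H_{1/2}\,v\dd\rho-CW_*^2(\OU_{1/4}\rho_n,\OU_{1/4}\nu_n),\qquad v\defeq\frac1n\sum_jk_{1/2}(\cdot,Z_j).
\]
By Jensen's inequality again, $vH_{1/2}\ge v\log v+\frac1n\sum_jk_{1/2}(\cdot,Z_j)h_j$. The integral is thus at least $\frac1n\sum_jh_j$. Lemma~\ref{lem:W}, applied to both samples, gives $\E J\lessapprox1/N+1/(n\eps)$.

Next let $\xi_{ij}=Z_j-e^{-\alpha}X_i$, so that $g(X_i)=\sum_jP_{ij}\xi_{ij}-(I-e^{-\alpha})X_i$. The last term has mean square $O(\eta)$ in the norm $\|\cdot\|_*$. Under the law $k_1(x,z)\rho(\mathrm dx)\rho(\mathrm dz)$, the vector $\xi=z-e^{-\alpha}x$ is a centered Gaussian, independent of $x$, with covariance at most $\mathrm{diag}(\eps_k)$. Split it as $\xi=\xi'+\xi''$, where $\xi'=\xi1\{\|\xi\|_*\le\lambda\}$.

For the large part, the Gibbs inequality gives
\[
\frac1{4n}\sum_{i,j}P_{ij}\|\xi''_{ij}\|_*^2\le J+\log\frac1n\sum_{i,j}q_{ij}e^{\|\xi''_{ij}\|_*^2/4}.
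\]
The logarithm has mean at most $1/n$, by Jensen's inequality and the Gaussian tail.

For the bounded part,
\[
\Big\|\sum_jP_{ij}\xi'_{ij}\Big\|_*\le\lambda\min\{1,\|P_i-q_i\|_1\}+\Big\|\sum_jq_{ij}\xi'_{ij}\Big\|_*.
\]
Put $J_i=\sum_j(P_{ij}\log(P_{ij}/q_{ij})-P_{ij}+q_{ij})$, which is at least $\sum_j(\sqrt{P_{ij}}-\sqrt{q_{ij}})^2$. Cauchy--Schwarz gives $\|P_i-q_i\|_1^2\le2(2+\|P_i-q_i\|_1)J_i$, so $\min\{1,\|P_i-q_i\|_1^2\}\le6J_i$. Moreover $\E\frac1n\sum_iJ_i=\E J$, because $\E\sum_jq_{ij}=1$. Given $X_i$, the last sum in the display has independent centered terms, and its mean square is at most $\lambda^2k_2(X_i,X_i)/n$. By \eqref{eq:trace}, the integral of this over $X_i\in B$ is $\lessapprox1/N$. For $X_i\notin B$ we bound the left side by $\lambda$. Adding these estimates proves the lemma.
\end{proof}

\subsection{The error off the sample}
\begin{lemma}\label{lem:out}
With probability at least $1-n^{-10}$, $\|g\|_{L^2(\rho)}^2\lessapprox\eta\,(\rho_n\|g\|_*^2+1/N)$.
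\end{lemma}

\begin{proof}
We may assume that all $X_i$ and $Z_j$ lie in $B$ and that (E2) holds for $\rho$. The integral over $B^c$ is then negligible. By \eqref{eq:transfer},
\begin{equation}\label{eq:small}
\int_B\min\{\|g\|_*^2,1\}\dd\rho\lessapprox\rho_n\|g\|_*^2+1/N.
\end{equation}
For larger values we use that $\hZ$ is monotone for $\ip\cdot\cdot$. Let $1\le u\le u_0\defeq1/(\lambda\sqrt\eta)$, and suppose that $\|g(x)\|_*\ge u$. Let $x'$ be in the $\|\cdot\|_*$-ball of radius $u/8$ about $x+\frac u4g(x)/\|g(x)\|_*$, and let $\omega=(x'-x)/\|x'-x\|_*$. Monotonicity gives
\[
\ip{g(x')}\omega\ge\ip{g(x)}\omega-\|x'-x\|_*\ge\Big(\frac{\sqrt3}2-\frac38\Big)u\ge\frac u3.
\]
Tile $\R^d$ by boxes with sides $u\sqrt{\eps_k}/(8\sqrt d)$. Each box that meets $B\cap\{\|g\|_*\ge u\}$ is then within $O(1)$ boxes of one on which $\|g\|_*\ge u/3$ everywhere. The two have comparable Gaussian mass, because their union has Euclidean diameter $O(1/\lambda)$ and meets $B$. The number of boxes that meet $B$ is $\lessapprox K/u^d$. So (E2) gives
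\[
\rho\big(B\cap\{\|g\|_*\ge u\}\big)\lessapprox\rho_n\big(\|g\|_*\ge u/3\big)+\frac1{Nu^d}.
\]
Multiply by $u^2$, sum over dyadic $u$, and add \eqref{eq:small}. Since $d\ge2$, this bounds $\int_B\min\{\|g\|_*^2,u_0^2\}\dd\rho$ by the right side of \eqref{eq:small}, up to logarithms. Finally, on $B$ we have $\|g\|^2\lesssim\min\{\eta\|g\|_*^2,\lambda^2\}\lessapprox\eta\min\{\|g\|_*^2,u_0^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $N\ge1$, then \eqref{eq:reduce} and Lemmas~\ref{lem:in} and~\ref{lem:out} bound the risk by $t^2+\eta^2+\eta/N+(nt)^{-1}$, up to logarithms. The event of probability $n^{-10}$ is negligible by Cauchy--Schwarz.

Let $N<1$. The plan $P/n$ minimizes the transport cost for $\frac12\|x-z\|_*^2$ plus the relative entropy with respect to $\rho_n\otimes\nu_n$. A matching has relative entropy $\log n$. With Jensen's inequality this gives
\[
\rho_n\|g\|_*^2\le W_*^2(\rho_n,\nu_n)+2\log n.
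\]
Put $\eta'=m^{-2/d}$ and $\eps'=t\eta'>\eps$, so that the tuning $(\eps',t)$ has $N=1$ and $\eta'\le1$. Keep the map $\hZ$, but define the norm and the semigroup with $\eps'$ in place of $\eps$. This multiplies squared norms by $\eps/\eps'<1$, so the last display remains true. Since $\E W_*^2(\rho_n,\OU_{1/4}\rho_n)=O(1)$, Lemma~\ref{lem:W} gives $\E\rho_n\|g\|_*^2\lessapprox1+1/(n\eps')$. The proof of Lemma~\ref{lem:out} also applies, because \eqref{eq:small} is trivial for $N=1$ and the rest uses only that $\hZ$ is monotone with values in $B$. Hence $\E\|g\|_{L^2(\rho)}^2\lessapprox m^{-2/d}+(nt)^{-1}$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\end{document}
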